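\documentclass[12pt]{article}
\usepackage{amssymb,amsthm}
\usepackage[leqno]{amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PS}{\mathbb{P}_S}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Tin}{T_{\rm in}}
\newcommand{\Tout}{T_{\rm out}}

\title{\bf Heaviside Set Constrained Optimization:\\ A Short Proof of Quadratic Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many models for binary data ask that all but $s$ of a list of linear inequalities be satisfied. Zhou, Pan and Xiu proposed a Newton method for this constraint and proved its locally quadratic convergence. In this paper, we give a short, self-contained proof of their theorem, with the same hypotheses and the same rate constant. The index set selected by the method is trapped between two sets cut out by continuous thresholds, the $s$th and the $(s+1)$th largest entries of a vector. This observation replaces the projection formula, the characterizations of stationarity and the case analysis in the original proof. We also obtain an explicit radius of convergence, and derive the optimality conditions without normal cone calculus.
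\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{hsco}
\min_{x\in\R^n}~f(x),\quad{\rm s.t.}\quad Ax-b\in S:=\{z\in\R^m:\|z_+\|_0\le s\},
\end{equation}
where $f$ is continuously differentiable, $A\in\R^{m\times n}$, $b\in\R^m$, $1\le s<m$ is an integer, and $\|z_+\|_0$ is the number of positive entries of $z$. Zhou, Pan and Xiu \cite{ZPX} named $S$ the Heaviside set. They call $w^*=(x^*;\lambda^*)$ a \emph{$\tau$-stationary point} of \eqref{hsco}, for a given $\tau>0$, if
\begin{equation}\label{stat}
\nabla f(x^*)+A^\top\lambda^*=0,\qquad y^*\in\PS(y^*+\tau\lambda^*),\qquad y^*:=Ax^*-b,
\end{equation}
where $\PS(z)$ is the set of points of $S$ nearest to $z$. Their main result \cite[Theorem 4.2]{ZPX} says that a Newton method, called \texttt{NHS}, converges locally and quadratically to such a point. Our aim is a simpler proof of this result.

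\subsection{Background}

{\bf Applications.} In the support vector machine \cite{CV}, the constraint in \eqref{hsco} allows $s$ samples to violate the margin. In 1-bit compressed sensing \cite{BB}, it allows $s$ measured signs to be wrong. Both models are developed in \cite{ZPX}, and the approach is extended to sampled chance constraints in \cite{ZPXL}.

{\bf Newton methods.} Each iteration of \texttt{NHS} selects an index set $T$ and takes a Newton step for a smooth system $F(\,\cdot\,;T)=0$. The set may keep changing. As in the theory of piecewise smooth equations \cite{KS}, this is harmless if every system selected near $w^*$ has $w^*$ as a nonsingular root. The real task is to show that $w^*$ is a root of all these systems.

For the primal-dual active set method \cite{HIK}, and for the penalized counterpart of \eqref{hsco} studied in \cite{ZPXQ,LS}, indices are selected by comparing each entry of a vector with fixed thresholds. In \texttt{NHS}, by contrast, the entries compete for $s$ places. The proof in \cite{ZPX} handles this in four stages: a formula for $\PS$ (Proposition 2.1 there), a characterization of the inclusion in \eqref{stat} (Proposition 2.2), a reformulation by equations (Theorem 4.1), and a comparison of the index partitions at $w^*$ and at a nearby point (Lemma 7.1). The second and fourth stages split into the cases $\|y^*_+\|_0=s$ and $\|y^*_+\|_0<s$.

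\subsection{Contributions}

\begin{itemize}
\item[1)] We show that every set $T$ selected by \texttt{NHS} at a vector $z$ satisfies
\[
\{i:0<z_i<z_{[s]}\}\subseteq T\subseteq\{i:0\le z_i\le z_{[s+1]}\},
\]
where $z_{[j]}$ is the $j$th largest entry of $z_+$. Both thresholds are continuous in $z$. The four stages above then reduce to a sign check and one chain of inclusions, \eqref{chain}. No projection is computed, and the two cases are treated at once.
\item[2)] One error identity completes the proof of \cite[Theorem 4.2]{ZPX}; see Theorem \ref{main}. The bound obtained is slightly stronger, as it involves only the error in $x$. The radius is explicit, and an example shows that the restriction on $\tau$ is sharp.
\item[3)] Separately, we reprove the optimality results \cite[Theorems 3.2 and 3.3]{ZPX}. Testing feasible directions replaces the intersection rule for normal cones in \cite[Lemma 3.1]{ZPX}.
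\end{itemize}
The theorems and the algorithm are due to \cite{ZPX}. So is the plan of first proving $F(w^*;T)=0$, and the Newton estimate that follows is classical. Order statistics are familiar from stationarity conditions in sparse optimization \cite{BE}, from quantile forms of chance constraints \cite{PLW}, and from the bound on $\tau$ in \cite{ZPX}. What we add is their use to enclose the selected set from both sides. The proofs use only calculus and linear algebra.

\subsection{Organization}

Section \ref{sec:set} locates the selected index sets, and Section \ref{sec:newton} deduces the convergence theorem. These two sections form the whole proof. Section \ref{sec:opt}, on optimality conditions, is independent of that proof. The last section concludes.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the least singular value, $U(w,\delta)$ for an open ball, $e_i$ for a coordinate vector and $\supp(z)$ for $\{i:z_i\ne0\}$. A set $T\subseteq\{1,\dots,m\}$ has complement $\overline T$, and $z_T$, $A_T$ consist of the entries and rows indexed by $T$. The $j$th largest entry of $z_+$ is
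\[
z_{[j]}:=\max_{|K|=j}~\min_{i\in K}~\max\{z_i,0\}.
\]
Thus $z\in S$ exactly when $z_{[s+1]}=0$. The formula also shows that, for $t\ge0$,
\begin{equation}\label{mono}
z_i\le z_i'+t\ \text{ for all }i\quad\Longrightarrow\quad z_{[j]}\le z'_{[j]}+t.
\end{equation}
In particular, $z\mapsto z_{[j]}$ is $1$-Lipschitz in the maximum norm. Given $y^*$, $\lambda^*$ and $\tau$, we put
\begin{equation}\label{star}
z^*:=y^*+\tau\lambda^*,\quad J_*:=\{i:y_i^*=0\},\quad
\tau_*:=\begin{cases}y^*_{[s]}/\max_i\lambda_i^*,&\lambda^*\ne0,\\ +\infty,&\lambda^*=0.\end{cases}
\end{equation}
The multiplier will be nonnegative wherever $\tau_*$ is used.

\section{Properties of the Heaviside Set}\label{sec:set}

We begin with the selection rule of \cite{ZPX}. Given $z\in\R^m$, let $\Gamma_s$ index its $s$ largest positive entries, or all its positive entries if there are fewer than $s$. Ties may be broken in any way. Then $\T(z;s)$ denotes the family of all resulting sets
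\[
T=\{i:z_i\ge0\}\setminus\Gamma_s.
\]

\subsection{Projection}

The convergence proof needs only the following fact about $\PS$.

\begin{proposition}\label{signs}
If $\tau>0$ and $y\in\PS(y+\tau\lambda)$, then $\lambda_i\ge0$ and $y_i\lambda_i=0$ for all $i$.
\end{proposition}

\begin{proof}
The point $y+te_i$ lies in $S$ for $t\le0$, and also for small $t>0$ if $y_i\ne0$. For these $t$ it is no closer to $y+\tau\lambda$ than $y$ is, that is, $2\tau\lambda_it\le t^2$. Divide by $t$ and let $t\to0$.
\end{proof}

\subsection{Two thresholds}

Define
\[
\Tin(z):=\{i:0<z_i<z_{[s]}\},\qquad \Tout(z):=\{i:0\le z_i\le z_{[s+1]}\}.
\]

\begin{proposition}\label{sandwich}
Every $T\in\T(z;s)$ satisfies $\Tin(z)\subseteq T\subseteq\Tout(z)$.
\end{proposition}

\begin{proof}
If $0<z_i<z_{[s]}$, then $s$ entries exceed $z_i$, so $i\notin\Gamma_s$ and $i\in T$. If $z_i>z_{[s+1]}$, then $z_i$ is positive and at most $s$ entries, itself included, are as large, so $i\in\Gamma_s$ and $i\notin T$. Finally, $T$ contains no $i$ with $z_i<0$.
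\end{proof}

\begin{proposition}\label{ident}
Let $y^*\in\PS(z^*)$ and $0<\tau<\tau_*$, in the notation \eqref{star}. For all $z$ near $z^*$ and all $T\in\T(z;s)$,
\begin{equation}\label{chain}
\supp(\lambda^*)\subseteq\Tin(z^*)\subseteq\Tin(z)\subseteq T\subseteq\Tout(z)\subseteq\Tout(z^*)\subseteq J_*.
\end{equation}
\end{proposition}

\begin{proof}
The two middle inclusions are Proposition \ref{sandwich}. The conditions $i\in\Tin(z)$ and $i\notin\Tout(z)$ are given by strict inequalities between continuous functions of $z$. They therefore persist near $z^*$, which gives the second and fifth inclusions.

For the first and last, put $a:=\tau\max_i\lambda_i^*$. Proposition \ref{signs} gives $y_i^*\lambda_i^*=0$ and $y_i^*\le z_i^*\le y_i^*+a$. Hence, by \eqref{mono},
\[
z^*_{[s]}\ge y^*_{[s]},\qquad z^*_{[s+1]}\le y^*_{[s+1]}+a=a.
\]
The hypothesis $\tau<\tau_*$ says that $a=0$ or $a<y^*_{[s]}$. As $y^*\in S$, every positive entry of $y^*$ is at least $y^*_{[s]}$, and so exceeds $a$. Therefore
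\begin{equation}\label{strict}
\begin{aligned}
\lambda_i^*\ne0&\quad\Longrightarrow\quad 0<z_i^*=\tau\lambda_i^*\le a<y^*_{[s]}\le z^*_{[s]},\\
y_i^*\ne0&\quad\Longrightarrow\quad z_i^*=y_i^*<0\quad\text{or}\quad z_i^*=y_i^*>a\ge z^*_{[s+1]}.
\end{aligned}
\end{equation}
These are the two remaining inclusions.
\end{proof}

\section{Optimality Conditions}\label{sec:opt}

This section relates $\tau$-stationary points to minimizers. A vector $d$ is \emph{tangent} to $S$ at $y\in S$ if $d=\lim\eta_k(u^k-y)$ for some $\eta_k\ge0$ and $u^k\in S$ with $u^k\to y$. It is a \emph{feasible direction} if $y+td\in S$ for all small $t>0$; such a direction is tangent. As in \cite{ZPX}, a feasible point $x^*$ is a \emph{KKT point} if $\nabla f(x^*)+A^\top\lambda^*=0$ for some $\lambda^*$ in the Fr\'echet normal cone of $S$ at $y^*=Ax^*-b$. This means that $\langle\lambda^*,d\rangle\le0$ for all $d$ tangent at $y^*$. Related conditions for chance constraints appear in \cite{AB}.

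Expanding squares shows that a point $y\in S$ belongs to $\PS(y+\tau\lambda)$ if and only if
\begin{equation}\label{prox}
2\tau\langle\lambda,u-y\rangle\le\|u-y\|^2\qquad\text{for all }u\in S.
\end{equation}
Taking $u=u^k$, multiplying by $\eta_k$ and passing to the limit, we see that every $\tau$-stationary point is a KKT point.

\begin{lemma}\label{directions}
Let $y\in S$, and let $\langle\lambda,d\rangle\le0$ for all feasible directions $d$ at $y$. Then
\begin{itemize}
\item[a)] $\lambda\ge0$, and $\lambda=0$ if $\|y_+\|_0<s$;
\item[b)] $\langle\lambda,u-y\rangle\le0$ for all $u\in S$ near $y$;
\item[c)] \eqref{prox} holds whenever $\tau>0$ and $\tau\max_i\lambda_i\le y_{[s]}$.
\end{itemize}
\end{lemma}

\begin{proof}
The direction $-e_i$ is always feasible, and $e_i$ is feasible if $y_i\ne0$ or $\|y_+\|_0<s$. This gives a) and $y_i\lambda_i=0$. For b) and c) we may thus assume $\|y_+\|_0=s$. Given $u\in S$, let $P:=\{i:y_i=0<u_i\}$ and $Q:=\{i:u_i\le0<y_i\}$. Then
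\[
|P|\le|Q|,\qquad \langle\lambda,u-y\rangle\le\sum_{i\in P}\lambda_iu_i,
\]
the first because $u$ has at least $s-|Q|+|P|$ positive entries. For $u$ near $y$, the set $Q$ is empty, hence so is $P$, and b) follows. Under the hypothesis of c),
\[
2\tau\langle\lambda,u-y\rangle\le\sum_{i\in P}2y_{[s]}u_i\le\sum_{i\in P}u_i^2+|Q|\,y_{[s]}^2\le\sum_{i\in P\cup Q}(u_i-y_i)^2.\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorems 3.2 and 3.3]{ZPX}}]
Let $x^*$ be feasible for \eqref{hsco}.
\begin{itemize}
\item[a)] If $x^*$ is a local minimizer and $A_{J_*}$ has full row rank, then it is a KKT point, $\tau_*>0$, and it is $\tau$-stationary for every finite $\tau\in(0,\tau_*]$. If also $\|y^*_+\|_0<s$, then $\lambda^*=0$ and $\nabla f(x^*)=0$.
\item[b)] If $f$ is convex and $x^*$ is a KKT point or a $\tau$-stationary point, then it is a local minimizer. It is a global one if $\|y_+^*\|_0<s$.
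\item[c)] If $f$ is strongly convex with constant $M_f>0$ and $x^*$ is $\tau$-stationary with $\tau\ge\|A\|^2/M_f$, then it is a global minimizer.
\end{itemize}
\end{theorem}

\begin{proof}
a) Let $d$ be a feasible direction at $y^*$, and let $v$ be any solution of $A_{J_*}v=d_{J_*}$; one exists by the rank condition. For small $t>0$, the vectors $y^*+tAv$ and $y^*+td$ have the same signs. So $x^*+tv$ is feasible and $\langle\nabla f(x^*),v\rangle\ge0$.

The choice $d=0$ shows that $\nabla f(x^*)$ is orthogonal to $\ker A_{J_*}$. Hence $\nabla f(x^*)+A^\top\lambda^*=0$ for a unique $\lambda^*$ supported in $J_*$. For general $d$ we get $\langle\lambda^*,d\rangle=-\langle\nabla f(x^*),v\rangle\le0$. All the claims now follow from Lemma \ref{directions} a) and c).

b) Here and in c) we use the convexity estimates of \cite{ZPX}. For feasible $x$, put $u:=Ax-b$. Then $f(x)-f(x^*)\ge-\langle\lambda^*,u-y^*\rangle$. By Lemma \ref{directions}, the right side is nonnegative for $x$ near $x^*$, and is zero for all $x$ if $\|y^*_+\|_0<s$.

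c) For feasible $x$, strong convexity and \eqref{prox} give
\[
2f(x)-2f(x^*)\ge M_f\|x-x^*\|^2-\|A(x-x^*)\|^2/\tau\ge0.\qedhere
\]
\end{proof}

\section{Newton Method}\label{sec:newton}

Fix a $\tau$-stationary point $w^*=(x^*;\lambda^*)$. The assumptions are those of \cite{ZPX}.

\begin{assumption}\label{A1}
$f$ is of class $C^2$, the matrix $\nabla^2f(x^*)$ is positive definite, and the rows of $A_{J_*}$ are linearly independent.
\end{assumption}

\begin{assumption}\label{A2}
On some ball $U(x^*,\rho)$, the Hessian $\nabla^2f$ is Lipschitz with constant $L_*>0$.
\end{assumption}

\subsection{The algorithm}

For an index set $T$, order the variables of $w=(x;\lambda)$ as $(x;\lambda_T;\lambda_{\overline T})$ and let
\[
F(w;T):=\begin{bmatrix}\nabla f(x)+A_T^\top\lambda_T\\ A_Tx-b_T\\ \lambda_{\overline T}\end{bmatrix},\qquad
\nabla F(w;T)=\begin{bmatrix}\nabla^2f(x)&A_T^\top&0\\ A_T&0&0\\ 0&0&I\end{bmatrix}.
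\]
From $w^k=(x^k;\lambda^k)$, the method \texttt{NHS} \cite[Algorithm 1]{ZPX} forms $z^k:=Ax^k-b+\tau\lambda^k$, picks any $T_k\in\T(z^k;s)$, and computes $d^k$ and $w^{k+1}$ from
\begin{equation}\label{nhs}
\nabla F(w^k;T_k)\,d^k=-F(w^k;T_k),\qquad w^{k+1}=w^k+d^k.
\end{equation}
A stopping test only truncates this sequence, so we omit it.

\subsection{Locally quadratic convergence}

The rate constant of \cite{ZPX} is defined through
\[
H(J):=\begin{bmatrix}\nabla^2f(x^*)&A_J^\top\\ A_J&0\end{bmatrix},\qquad
c_*:=\frac{2}{\min\{1,\ \min_{J\subseteq J_*}\sigma_{\min}(H(J))\}}.
\]
It is finite under Assumption \ref{A1}. Indeed, if $J\subseteq J_*$ and $H(J)(u;v)=0$, then $u^\top\nabla^2f(x^*)u=-v^\top A_Ju=0$. So $u=0$, and then $A_J^\top v=0$ forces $v=0$.

\begin{theorem}[{Locally quadratic convergence \cite[Theorem 4.2]{ZPX}}]\label{main}
Suppose that $w^*$ is a $\tau$-stationary point of \eqref{hsco}, that $0<\tau<\tau_*$, and that Assumptions \ref{A1} and \ref{A2} hold. There is $\delta_*>0$ such that, for every $w^0\in U:=U(w^*,\min\{\delta_*,1/(c_*L_*)\})$ and every choice of the sets $T_k$,
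\begin{itemize}
\item[a)] each $d^k$ is well defined, and $d^k\to0$;
\item[b)] $w^k\to w^*$, and for all $k\ge0$,
\begin{equation}\label{rate}
\|w^{k+1}-w^*\|\le\tfrac12c_*L_*\|x^k-x^*\|^2\le\tfrac12c_*L_*\|w^k-w^*\|^2.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Choose $\delta_*\in(0,\rho]$ so that Proposition \ref{ident} applies to $z=Ax-b+\tau\lambda$ for all $(x;\lambda)\in U(w^*,\delta_*)$. Suppose $w^k\in U$. Then $\supp(\lambda^*)\subseteq T_k\subseteq J_*$, and so $F(w^*;T_k)=0$ by \eqref{stat}.

The matrix $M:=\nabla F(w^k;T_k)$ differs from ${\rm diag}(H(T_k),I)$ by at most $L_*\|x^k-x^*\|\le1/c_*$ in norm. Since $T_k\subseteq J_*$, the definition of $c_*$ gives
\begin{equation}\label{lower}
\|Mv\|\ge(2/c_*-1/c_*)\|v\|=\|v\|/c_*\qquad\text{for all }v.
\end{equation}
Thus $d^k$ is well defined. Apart from the term $\nabla f$, the map $F(\,\cdot\,;T_k)$ is affine. Hence \eqref{nhs} yields
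\begin{equation}\label{error}
M(w^{k+1}-w^*)=F(w^*;T_k)-F(w^k;T_k)-M(w^*-w^k)=(r;0;0),
\end{equation}
where, with $h:=x^*-x^k$,
\[
r=\nabla f(x^*)-\nabla f(x^k)-\nabla^2f(x^k)h=\int_0^1\big[\nabla^2f(x^k+th)-\nabla^2f(x^k)\big]h\,dt.
\]
By Assumption \ref{A2}, $\|r\|\le\frac12L_*\|h\|^2$. Now \eqref{lower} and \eqref{error} give \eqref{rate}.

As $\|w^k-w^*\|<1/(c_*L_*)$, it follows that $\|w^{k+1}-w^*\|\le\frac12\|w^k-w^*\|$. By induction all iterates lie in $U$ and $w^k\to w^*$. Hence $d^k=w^{k+1}-w^k\to0$.
\end{proof}

\begin{remark}
The proof gives two further facts.
\begin{itemize}
\item[i)] \emph{An explicit radius.} With $a=\tau\max_i\lambda_i^*$ and $\min\emptyset=+\infty$, let
\[
\gamma:=\min\Big\{\min_{y_i^*<0}|y_i^*|,\ \min_{y_i^*>0}(y_i^*-a),\ \min_{\lambda_i^*>0}\tau\lambda_i^*\Big\}>0.
\]
The strict inequalities in \eqref{strict} hold with a margin of at least $\gamma$. By \eqref{mono}, we have $\supp(\lambda^*)\subseteq\Tin(z)$ and $\Tout(z)\subseteq J_*$ whenever $\max_i|z_i-z_i^*|<\gamma/2$. With Proposition \ref{sandwich}, this is all that the proof uses. So one may take
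\[
\delta_*=\min\Big\{\rho,\ \frac{\gamma}{2\sqrt{\|A\|^2+\tau^2}}\Big\}.
\]
\item[ii)] \emph{Quadratic objectives.} If $f$ is quadratic, as in the support vector machine, then $r=0$ in \eqref{error}. Hence $w^1=w^*$ for every $w^0\in U$.
\end{itemize}
\end{remark}

\begin{example}
Theorem \ref{main} fails for $\tau=\tau_*$. Take $m=n=2$, $s=1$, $A=I$, $b=0$ and $f(x)=\frac12(x_1-1)^2+\frac14(x_2-2)^2$. The pair $x^*=(1,0)$, $\lambda^*=(0,1)$ is $\tau$-stationary for $\tau=\tau_*=1$, and both assumptions hold. Start from $x^0=x^*$ and $\lambda^0=(0,1+\varepsilon)$, with any $\varepsilon>0$. Then $z^0=(1,1+\varepsilon)$ and $T_0=\{1\}$, which give $x^1=(0,2)$ and $\lambda^1=(1,0)$. Next $z^1=(1,2)$ and $T_1=\{1\}$, so the method stays at $w^1\ne w^*$.
\end{example}

\section{Conclusion}

The selection rule of \texttt{NHS} is discontinuous and may be multivalued, but it lies between two rules with continuous thresholds. When $\tau<\tau_*$, these thresholds force every index with a nonzero multiplier into the selected set and keep every index with a nonzero residual out of it. The remaining indices have $y_i^*=\lambda_i^*=0$, so $w^*$ solves the selected system however they are assigned. Quadratic convergence then follows from Taylor's formula.

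\end{document}
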